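\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\U}{\mathcal U}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\Up}{\Upsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{\bf Deterministic Optimal Control of It\^o Systems with Random Coefficients: Solvability via Riccati-Type Equations with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies finite-horizon linear quadratic control of an It\^o system with bounded random coefficients and positive semi-definite weights, when the control must be deterministic. Neither uniform convexity nor invertibility of the effective control weight is assumed. We add at most countably many jump terms to the coupled stochastic Riccati-type equations of Li, Xu and Zhang, who assumed their equations solvable, and we read the equations in integrated form. We prove that an optimal control exists for every initial time and square-integrable initial state if and only if these equations have an admissible solution, that is, one whose closed-loop relations can always be met by a square-integrable control. The admissible solution is unique, and it gives all optimal controls, the optimal cost and the costate. If the optimal control always exists and is unique, the effective control weight is positive definite almost everywhere. Neither the jumps nor admissibility can be omitted. Both necessity statements can fail for a strictly convex cost with an indefinite terminal weight.
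\bigskip

\noindent\textbf{Keywords:} Deterministic control; random coefficients; singular LQ problem; Riccati-type equations with jumps; Hilbert--Schmidt operators.
\end{abstract}

\section{Introduction}

Linear quadratic (LQ) control of It\^o systems goes back to Wonham \cite{Won} and, for random coefficients, to Bismut \cite{Bis}. When the control may use the whole past of the noise, the theory rests on a matrix backward stochastic Riccati equation. Tang \cite{Tang} solved it for standard weights, and Sun, Xiong and Yong \cite{SXY} for uniformly convex costs.

Much is also known without uniform convexity. For deterministic coefficients, see \cite{AMZ,SLY} for pseudoinverses and range conditions, and \cite{WSY,SW} for the equivalence of open-loop and weak closed-loop solvability. Zhang and Xu \cite{ZX} treated irregular problems by changing the terminal weight and imposing a terminal constraint. For random coefficients, Zhang, Yang and Meng \cite{ZYM} represented the value by a Riccati equation with a compensating measure. In these works the value is described by finite matrices.

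Deterministic controls were considered by Hu and Tang \cite{HT} for deterministic coefficients, where the controller is a feedback of the mean state. With random coefficients the mean no longer suffices, and the problem is infinite-dimensional. Li, Xu and Zhang \cite{LXZ} derived coupled stochastic Riccati-type equations for it. Their main theorem states that, \emph{if these equations have a solution}, unique solvability is equivalent to positivity of the effective control weight $\Up_t=E[R_t+D_t'P_tD_t]$. That hypothesis already involves $\Up^{-1}$, and \cite{LXZ} does not say when it holds. The problem is also a mean-field LQ problem with random coefficients, a class studied in \cite{WYY,XX,WY}. The closest recent work is the operator Riccati theory of Wei and Yong \cite{WY}, which uses bounded feedback operators and a uniformly positive effective control weight.

In this paper we remove the hypothesis of \cite{LXZ} and keep only its standing assumption of bounded coefficients and positive semi-definite weights. Theorem \ref{main} shows that the existence of optimal controls at all initial pairs produces a unique admissible Riccati solution, and conversely. It also shows that unique solvability at all initial pairs forces $\Up_t>0$ almost everywhere. The equations must be read in integrated form and must contain jump terms, which extend the terminal correction of \cite{ZX}. Theorem \ref{indef} shows that convexity alone does not give these conclusions: with an indefinite terminal weight, a strictly convex problem can be uniquely solvable at all initial pairs although $\Up\equiv0$ and no admissible solution exists.

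Solving the Riccati-type equations amounts to a triangular factorization of the Hessian $N$ of the cost. For uniformly positive $N$ this belongs to the classical theory of Gohberg and Krein \cite{GK}. Here neither $N$ nor $\Up$ need be invertible, and the proof has two new steps. First, $N^{1/2}-\Up^{1/2}$ is always Hilbert--Schmidt. We prove this by a multiscale use of initial enlargement of filtrations, with an entropy bound of the kind in \cite{Yor}, and the inequality of Araki and Yamagami \cite{AY}. Second, a commutator identity shows that the only terms missing from the usual completion of squares are jumps.

Section 2 formulates the problem, Section 3 contains the results and examples, and Section 4 concludes. The two steps just described are proved in the appendices.

\emph{Notation}: $Y'$, $|Y|$ and $Y^\dagger$ are the transpose, Frobenius norm and Moore--Penrose inverse of a matrix. The filtration $\{\F_t\}$ is the augmented one generated by a scalar Brownian motion $w$ and a random vector independent of $w$. We put $\X_t=L^2(\Omega,\F_t;\mathbb R^n)$ and $\U_t=L^2(t,T;\mathbb R^m)$. Extension by zero makes $\U_t$ a subspace of $\U=\U_0$, with inner product $\ip\cdot\cdot$ and norm $\|\cdot\|$. The norm of $L^p(\Omega)$ is $\|\cdot\|_p$, HS stands for Hilbert--Schmidt, and $c_0$ is a constant that may change from line to line.

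\section{Problem Statement}

For an \emph{initial pair} $(t,\xi)$, with $t\in[0,T]$ and $\xi\in\X_t$, and a control $u\in\U_t$, the state and the cost are
\begin{gather}
dx(s)=[A_sx(s)+B_su(s)]ds+[C_sx(s)+D_su(s)]dw(s),\qquad x(t)=\xi,\label{sys}\\
J(t,\xi;u)=E\Big\{\int_t^T[x'Q_sx+u'R_su]\,ds+x'(T)P_Tx(T)\Big\}.\label{cost}
\end{gather}
We write $x^0$ for the state with the same initial pair and $u=0$, and $V(t,\xi)=\inf_uJ(t,\xi;u)$.

\begin{assumption}\label{A1}
$A,B,C,D,Q,R$ are bounded and progressively measurable, $P_T$ is bounded and $\F_T$-measurable, and $Q,R,P_T$ are symmetric positive semi-definite.
\end{assumption}

\begin{problem}
For each initial pair $(t,\xi)$, minimize \eqref{cost} over $u\in\U_t$ subject to \eqref{sys}.
\end{problem}

Problem 1 is called \emph{(uniquely) solvable} if a (unique) minimizer exists for every initial pair.

\begin{remark}\label{alltimes}\rm
Assumption \ref{A1} is that of \cite{LXZ}, where the initial time is $0$. Without the Riccati hypothesis, one initial time is not enough to obtain $\Up>0$. Take $dx=\sin(w(s))u\,ds$ and $J=Ex(T)^2$, so that $\Up\equiv0$. Then $J(0,\xi;u)=E\xi^2+E(\int_0^Tu\sin w\,ds)^2$. If the last term vanishes, covariance with $w(r)$ gives $\int_0^T\min(r,s)e^{-s/2}u(s)ds=0$ for all $r$, hence $u=0$. So every pair $(0,\xi)$ has a unique optimal control.
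\end{remark}

\section{Main Result}

We begin with three lemmas. Standard facts on linear SDEs and backward SDEs (BSDEs) are taken from \cite{YZ}. Let $(P,\bar P)$ solve
\[
dP_t=-[Q_t+P_tA_t+A_t'P_t+C_t'P_tC_t+\bar P_tC_t+C_t'\bar P_t]dt+\bar P_tdw(t)
\]
with terminal value $P_T$. Then $P$ is bounded, $P\ge0$ and $E\int_0^T|\bar P_t|^2dt<\infty$. Put
\[
\Up_t=E[R_t+D_t'P_tD_t],\qquad L_t=B_t'P_t+D_t'\bar P_t+D_t'P_tC_t .
\]
For a square-integrable $\F_\theta$-measurable matrix $Y$ with $n$ columns, consider
\begin{equation}\label{bsde}
dY(t)=-[Y(t)A_t+\bar Y(t)C_t]dt+\bar Y(t)dw(t),\quad t\le\theta,\qquad Y(\theta)=Y.
\end{equation}
Its solution satisfies $\sup_tE|Y(t)|^2+E\int_0^\theta|\bar Y|^2dt\le c_0E|Y|^2$, and It\^o's formula gives
\begin{equation}\label{dual}
E[Yx(\theta)]=E[Y(t)\xi]+\int_t^\theta E[Y(s)B_s+\bar Y(s)D_s]\,u(s)\,ds .
\end{equation}
Denote the solution with $Y=L_\theta$ by $(L(t,\theta),\bar L(t,\theta))$. Define
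\begin{gather*}
(\mathcal L_t\xi)(\theta)=1_{\{\theta>t\}}E[L(t,\theta)\xi],\\
K(\theta,s)=K(s,\theta)'=E[L(s,\theta)B_s+\bar L(s,\theta)D_s]\qquad(s<\theta).
\end{gather*}
The kernel $K$ is square-integrable. We write $(Kv)(s)=K_sv=\int_0^TK(s,\theta)v(\theta)d\theta$, and we let $\Up$ act on $\U$ by multiplication.

\begin{lemma}\label{L1}
Let Assumption \ref{A1} hold and put $N=\Up+K$. Then $N\ge0$ and
\begin{equation}\label{quad}
\begin{aligned}
J(t,\xi;u)&=E[\xi'P_t\xi]+\int_t^T\big(2u'E[L_sx(s)]+u'\Up_su\big)ds\\
&=E[\xi'P_t\xi]+2\ip{\mathcal L_t\xi}u+\ip{Nu}u .
\end{aligned}
\end{equation}
A control $u\in\U_t$ is optimal if and only if $Nu+\mathcal L_t\xi=0$ on $[t,T]$. The value $V(t,\cdot)$ is a quadratic form, and $0\le V(t,\xi)\le c_0E|\xi|^2$.
\end{lemma}
\emph{Proof.} It\^o's formula for $x'Px$ gives the first line of \eqref{quad}, and \eqref{dual} gives the second. The rest follows because $J$ is a nonnegative quadratic form in $(\xi,u)$. \eop

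\begin{lemma}\label{L2}
Let Assumption \ref{A1} hold.

(a) The operator $N^{1/2}-\Up^{1/2}$ is HS on $\U$.

(b) If Problem 1 is solvable and $\Up_t$ is singular on a set of positive measure, then $\ker N$ is infinite-dimensional.
\end{lemma}
\emph{Proof.} See Appendix A. \eop

\begin{lemma}\label{L3}
Let Assumption \ref{A1} hold, let $a<T$ and let $g\in\U_a$. Suppose that for every $t\in[a,T]$ there is $v_t\in\U_t$ with $Nv_t=g$ on $[t,T]$. Put
\[
f(t)=\ip{Nv_t}{v_t},\qquad r(s)=g(s)-K_sv_s .
\]
Then $f$ is nonincreasing and right-continuous, and it is continuous on any set on which $\|v_t\|$ is bounded. Moreover $r(s)\in\operatorname{Ran}\Up_s$ for a.e.\ $s$, and
\begin{equation}\label{decomp}
f(a)=\int_a^Tr'\Up_s^\dagger r\,ds+\sum_{a<\theta\le T}[f(\theta-)-f(\theta)].
\end{equation}
\end{lemma}
\emph{Proof.} See Appendix B. \eop

We also use a density property. Let $\mathcal D$ be the countable set of triples $(a,\xi,u)$ in which $a$ is rational, $\xi$ lies in a fixed countable dense subset of $\X_a$, and $u$ is a rational constant.
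\begin{itemize}
\item[(D)] For each $\theta\in(0,T]$, the pairs $(u,x(\theta))$ given by triples in $\mathcal D$ with $a<\theta$ are dense in $\mathbb R^m\times\X_\theta$.
\end{itemize}
Indeed, to approximate $\zeta\in\X_\theta$, take $a$ close to $\theta$ and $\xi$ close to $E[\zeta|\F_a]$.

We now define the \emph{coupled Riccati-type equations with jumps}. There are two unknowns. One is a measurable family $M_\theta\in L^2(\Omega,\F_\theta;\mathbb R^{m\times n})$ with $\Up_\theta\Up_\theta^\dagger M_\theta=M_\theta$ for a.e.\ $\theta$. The other is an at most countable family of times $\theta_j\in(0,T]$, not necessarily distinct, and rows $Z_j\in L^2(\Omega,\F_{\theta_j};\mathbb R^{1\times n})$. Let $(M(t,\theta),\bar M(t,\theta))$ and $(Z_j(t),\bar Z_j(t))$ solve \eqref{bsde} with terminal values $M_\theta$ and $Z_j$. The coupling is
\begin{equation}\label{ric}
\begin{aligned}
M_t=L_t&-\int_t^TE[M(t,\theta)B_t+\bar M(t,\theta)D_t]'\,\Up_\theta^\dagger M(t,\theta)\,d\theta\\
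&-\sum_{\theta_j>t}E[Z_j(t)B_t+\bar Z_j(t)D_t]'Z_j(t).
\end{aligned}
\end{equation}
If $\Up$ is invertible and all $Z_j$ vanish, these are the equations of \cite{LXZ}, where $M(t,\theta)$ is written $M(t,\theta-t)$.

The gain $M$ need not be square-integrable in time, so we multiply \eqref{ric} by $u'$ and $x$ and integrate. For a state trajectory $x$ put
\[
\mathcal E_t(x)=\int_t^TE[M_\theta x(\theta)]'\,\Up_\theta^\dagger E[M_\theta x(\theta)]\,d\theta+\sum_{\theta_j>t}\big(E[Z_jx(\theta_j)]\big)^2 .
\]

\begin{definition}\rm
The unknowns form a \emph{solution} of \eqref{ric} if, for all $(t,\xi,u)$, we have $\mathcal E_t(x)<\infty$ and
\begin{equation}\label{weak}
2\int_t^Tu'(s)E[(L_s-M_s)x(s)]\,ds=\mathcal E_t(x)-\mathcal E_t(x^0).
\end{equation}
The solution is \emph{admissible} if for every initial pair some $u\in\U_t$ satisfies
\begin{equation}\label{loop}
\Up_su(s)+E[M_sx(s)]=0\ \text{ for a.e. }s>t,\qquad E[Z_jx(\theta_j)]=0\ \text{ for }\theta_j>t .
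\end{equation}
\end{definition}

The integral in \eqref{weak} converges by the range condition on $M$ and the Cauchy--Schwarz inequality.

Call the unknowns \emph{square-integrable} if $E\int_0^T\operatorname{tr}(M'\Up^\dagger M)d\theta+\sum_jE|Z_j|^2<\infty$. In that case \eqref{weak} is equivalent to \eqref{ric} for a.e.\ $t$. To see this, write the right side of \eqref{ric} as $L_t-\mathcal R_t$. Use \eqref{dual} to differentiate $E[M(s,\theta)x(s)]$ and $E[Z_j(s)x(s)]$ in $s$. The chain rule and Fubini's theorem then give $\mathcal E_t(x)-\mathcal E_t(x^0)=2\int_t^Tu'E[\mathcal R_sx(s)]ds$. So \eqref{weak} says that $u'E[(L_s-M_s-\mathcal R_s)x(s)]=0$ a.e.\ along every trajectory, and (D) applies.

\begin{theorem}\label{main}
Let Assumption \ref{A1} hold.

(i) Problem 1 is solvable if and only if \eqref{ric} has an admissible solution. This solution is unique in the following sense: $M_\theta$ is determined for a.e.\ $\theta$, and the form $\Delta_\theta(\zeta)=\sum_{\theta_j=\theta}(E[Z_j\zeta])^2$ on $\X_\theta$ is determined for every $\theta$.

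(ii) Problem 1 is uniquely solvable if and only if, in addition, $u=0$ is the only solution of \eqref{loop} for $(t,\xi)=(0,0)$. Unique solvability implies $\Up_s>0$ for a.e.\ $s$, and the optimal controller then satisfies
\[
u(s)=-\Up_s^{-1}E[M_sx(s)].
\]

(iii) If Problem 1 is solvable, its optimal controls are exactly the solutions of \eqref{loop}, and the optimal cost is
\begin{equation}\label{value}
V(t,\xi)=E[\xi'P_t\xi]-\int_t^TE[M(t,\theta)\xi]'\Up_\theta^\dagger E[M(t,\theta)\xi]\,d\theta-\sum_{\theta_j>t}\big(E[Z_j(t)\xi]\big)^2 .
\end{equation}
Along an optimal trajectory, the costate defined by $dp=-[A'p+C'q+Qx]ds+q\,dw$ and $p(T)=P_Tx(T)$ is
\begin{equation}\label{costate}
p(s)=P_sx(s)-\int_s^TM(s,\theta)'\Up_\theta^\dagger E[M(s,\theta)x(s)]\,d\theta-\sum_{\theta_j>s}Z_j(s)'E[Z_j(s)x(s)],
\end{equation}
where the integral and the sum converge weakly in $\X_s$.
\end{theorem}

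\noindent\emph{Proof.} \emph{Sufficiency:} Take any solution of \eqref{ric}. Substitute \eqref{weak} into \eqref{quad} and use $\Up\Up^\dagger M=M$. With $r(s)=\Up_su(s)+E[M_sx(s)]$, this gives
\begin{equation}\label{square}
J(t,\xi;u)=E[\xi'P_t\xi]-\mathcal E_t(x^0)+\int_t^Tr'\Up_s^\dagger r\,ds+\sum_{\theta_j>t}\big(E[Z_jx(\theta_j)]\big)^2 .
\end{equation}
The last two terms are nonnegative. Since $r(s)\in\operatorname{Ran}\Up_s$, they vanish exactly when \eqref{loop} holds. For an admissible solution the minimum is therefore attained, precisely at the solutions of \eqref{loop}. By \eqref{dual}, it equals \eqref{value}.

\medskip
\emph{Necessity:} Suppose that Problem 1 is solvable.

\emph{Step 1: the gain.} Put $N_t=1_{[t,T]}N1_{[t,T]}$. By Lemma \ref{L1} and the spectral theorem, the optimal control of least norm is
\[
U_t\xi=-\lim_{\varepsilon\downarrow0}(N_t+\varepsilon)^{-1}\mathcal L_t\xi .
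\]
Each $U_t$ is bounded, by the Banach--Steinhaus theorem. For $\zeta\in\X_T$, the map $t\mapsto U_tE[\zeta|\F_t]$ is a pointwise limit of continuous maps and hence measurable. The Riesz theorem therefore defines a measurable family $M_s$ by
\begin{equation}\label{gain}
E[M_s\zeta]=E[L_s\zeta]+K_sU_s\zeta,\qquad\zeta\in\X_s .
\end{equation}

Fix $(a,\xi,u)$ with trajectory $x$, and let $g=Nu+\mathcal L_a\xi$ on $[a,T]$. By \eqref{dual},
\[
g(s)=\Up_su(s)+E[L_sx(s)]+K_s(1_{[s,T]}u).
\]
The right side is unchanged if the trajectory is restarted at $(t,x(t))$ with $a\le t\le s$. Hence $g=N(1_{[t,T]}u)+\mathcal L_tx(t)$ on $[t,T]$. So Lemma \ref{L3} applies with $v_t=1_{[t,T]}u-U_tx(t)$, and its functions are
\begin{equation}\label{fr}
f(t)=J(t,x(t);u)-V(t,x(t)),\qquad r(s)=\Up_su(s)+E[M_sx(s)].
\end{equation}
As $r(s)\in\operatorname{Ran}\Up_s$ a.e., property (D) gives $\Up\Up^\dagger M=M$ a.e.

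\emph{Step 2: the jumps.} The function $J(t,x(t);u)$ is continuous in $t$, the state is continuous in mean square, and the forms $V(s,\cdot)$ are uniformly bounded. Therefore
\[
f(\theta-)-f(\theta)=\lim_{s\uparrow\theta}\big\{V(\theta,\zeta)-V(s,E[\zeta|\F_s])\big\},\qquad\zeta=x(\theta).
\]
The expressions in braces are uniformly bounded quadratic forms in $\zeta$. By (D) they have a nonnegative limit on a dense set. Hence they converge on all of $\X_\theta$ to a bounded form $\Delta_\theta\ge0$.

Again by (D), $\Delta_\theta=0$ unless $\theta$ is a discontinuity of one of the countably many monotone functions $f$ arising from $\mathcal D$. So only countably many $\Delta_\theta$ are nonzero. For each of them, apply the square root of the associated operator to an orthonormal basis of the separable space $\X_\theta$. This gives rows $Z_j$ with $\Delta_\theta(\zeta)=\sum_{\theta_j=\theta}(E[Z_j\zeta])^2$.

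\emph{Step 3: the equation.} Formula \eqref{decomp} now reads
\begin{equation}\label{excess}
J(a,\xi;u)-V(a,\xi)=\int_a^Tr'\Up_s^\dagger r\,ds+\sum_{\theta_j>a}\big(E[Z_jx(\theta_j)]\big)^2 .
\end{equation}
Since $\Up^{1/2}u\in\U$, it follows that $\mathcal E_a(x)<\infty$. The right side of \eqref{excess} then equals
\[
\int_a^T\big(u'\Up_su+2u'E[M_sx(s)]\big)ds+\mathcal E_a(x).
\]
Taking $u=0$ gives $V(a,\xi)=E[\xi'P_a\xi]-\mathcal E_a(x^0)$. Comparison with \eqref{quad} now gives \eqref{weak}. By \eqref{excess}, an optimal control satisfies \eqref{loop}, so the solution is admissible.

\medskip
\emph{Uniqueness of the solution:} By the sufficiency part, every admissible solution satisfies \eqref{excess} at every initial pair. The function $f$ in \eqref{fr} does not depend on the solution. Its jumps determine $\Delta_\theta(x(\theta))$, and its derivative determines $r'\Up^\dagger r$ a.e.

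The forms $\Delta_\theta$ are bounded. Indeed, $\Delta_\theta(\zeta)\le V(\theta,\zeta)$ on a dense set by the first formula of Step 2, and this bound extends to $\X_\theta$ for each finite partial sum. So by (D), $\Delta_\theta$ is determined. For a.e.\ $\theta$, so is the form
\[
(e,\zeta)\mapsto(\Up_\theta e+E[M_\theta\zeta])'\Up_\theta^\dagger(\Up_\theta e+E[M_\theta\zeta]).
\]
Its mixed term is $2e'E[M_\theta\zeta]$, which determines $M_\theta$.

\medskip
\emph{Remaining assertions:} The optimal controls at $(t,\xi)$ form a translate of $\ker N\cap\U_t$. In particular, $\ker N$ is the set of solutions of \eqref{loop} at $(0,0)$. With Lemma \ref{L2}(b), this proves (ii).

By duality, $2p(s)$ is the gradient of $J(s,\cdot\,;u)$ at $x(s)$. For optimal $u$, the nonnegative function $J(s,\cdot\,;u)-V(s,\cdot)$ vanishes at $x(s)$, so the two gradients agree there. Polarizing \eqref{value} gives \eqref{costate}. \eop

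\begin{assumption}\label{A2}
$\Up_t\ge\delta I$ for some $\delta>0$ and a.e.\ $t$.
\end{assumption}

\begin{corollary}\label{cor}
Let Assumptions \ref{A1} and \ref{A2} hold. Then Problem 1 is solvable, and the admissible solution has no jumps. Problem 1 is uniquely solvable if and only if the equations of \cite{LXZ} have a square-integrable solution. This is the case when $ER_t$ is uniformly positive.
\end{corollary}
\emph{Proof.} On $\U_t$, the operator $N_t$ is invertible plus compact, so it has closed range. Since $J\ge0$, the vector $\mathcal L_t\xi$ is orthogonal to its kernel. Hence Problem 1 is solvable.

Take the $v_t$ in Lemma \ref{L3} of least norm, and suppose that $\|v_{t_k}\|\to\infty$ for some $t_k\uparrow\theta$. As $f$ is bounded, the unit vectors $h_k=v_{t_k}/\|v_{t_k}\|$ satisfy $Nh_k\to0$. Since $h_k=\Up^{-1}(Nh_k-Kh_k)$, a subsequence converges to a unit vector $h\in\ker N\cap\U_\theta$. But $h_k\perp h$ by minimality, a contradiction. So $\|v_t\|$ stays bounded as $t\uparrow\theta$, and $f(\theta-)=f(\theta)$. Thus there are no jumps.

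\emph{Sufficiency:} For a square-integrable solution without jumps, \eqref{dual} turns \eqref{loop} into a Volterra equation of the second kind with square-integrable kernel and data. It has exactly one solution, so Theorem \ref{main} gives unique solvability.

\emph{Necessity:} If $\ker N=0$, then $N$ is uniformly positive and $\sup_t\|U_t\|<\infty$. By \eqref{gain}, $M$ is square-integrable.

The last assertion follows from $N\ge ER$. \eop

\begin{remark}\rm
The Volterra argument also applies whenever $\Up>0$ and the equations of \cite{LXZ} have a solution with $E\int_0^T|\Up^{-1}M|^2dt<\infty$. Theorem \ref{main} then returns the formulas of that paper.

For any solvable problem, $M$ can be obtained by the regularization used in \cite{SLY,WSY}. Let $M^\varepsilon$ be the solution given by Corollary \ref{cor} for the weight $R+\varepsilon I$. By \eqref{gain},
\[
E[M_s^\varepsilon\zeta]=E[L_s\zeta]+K_sN_s(N_s+\varepsilon)^{-1}U_s\zeta .
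\]
The self-adjoint operators $N_s(N_s+\varepsilon)^{-1}$ converge strongly to a projection that fixes the range of $U_s$, and $K_s$ has finite rank. Hence $\|M^\varepsilon_s-M_s\|_2\to0$ for a.e.\ $s$.
\end{remark}

\begin{remark}\label{examples}\rm
The following examples have $T=1$ and satisfy Assumption \ref{A1}.

(a) \emph{Jumps are needed, even under unique solvability.} Let $dx=u\,ds$, $Q=2$, $R_s=(1-s)^2$ and $P_T=1$. Then $P_t=3-2t$ and
\[
J=(3-2t)\operatorname{Var}\xi+(1-t)(E\xi)^2+\int_t^1\big((1-s)u+Ex\big)^2ds+(Ex(1))^2 .
\]
The unique optimal control is $u\equiv-E\xi/(1-t)$. The admissible solution is $M_s=1-s$, $\theta_1=1$, $Z_1=1$. There is no solution without jumps. Otherwise \eqref{square} with $\xi=1$ would give $1-t\ge P_t-\mathcal E_t(x^0)$, and the right side would tend to $1$ as $t\uparrow1$.

(b) \emph{Admissibility is needed.} Let $dx_1=u\,ds$, $dx_2=(su-2x_1)dw$ and $J=Ex_2(1)^2$. Then $\Up_s=s^2$, and the bounded function $M_s=(-2s,0)$ solves the equations of \cite{LXZ}. From $x(0)=0$, every multiple of $u(s)=s$ is optimal. From $x(0)=(1,0)'$, the controls $-\varepsilon^{-1}1_{[0,\varepsilon]}$ show that the infimum is $0$. It is not attained, since $s\dot x_1=2x_1$ forces $x_1(0)=0$. Changing $D$ at $s=0$ alone makes $\Up_s>0$ for every $s$. So the sufficiency statement of \cite{LXZ} needs an additional condition, such as the integrability in the preceding remark.

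(c) \emph{Uniform positivity of $\Up$ does not give uniqueness.} Let $dx_1=u\,dw$, $dx_2=u\,ds$ and
\[
J=E\big[(x_1(1)-w(1)x_2(1))^2/(1+w(1)^2)\big].
\]
Then $\Up_s=E[(1+w(1)^2)^{-1}]$ is a positive constant, but every constant control is optimal from $x(0)=0$. By Corollary \ref{cor}, the admissible solution exists and is not square-integrable.
\end{remark}

Finally, we show that semi-definiteness of the weights cannot be replaced by strict convexity of the cost. The example is suggested by the prediction formula for fractional Brownian motion \cite{GN}.

\begin{theorem}\label{indef}
There is a problem with $n=2$ and $m=1$ that satisfies Assumption \ref{A1} except that $P_T$ is a constant indefinite matrix, and that has the following properties. The cost is strictly convex in $u$, Problem 1 is uniquely solvable, $\Up\equiv0$, and \eqref{ric} has no admissible solution.
\end{theorem}
\emph{Proof.} Let $T=1$ and $\beta=2/5$, and let $H^\alpha$ denote the Sobolev spaces on $\mathbb R$. Let $k$ be the convolution kernel of $\mathcal B=(1-\partial^2)^{-\beta}$. This Bessel kernel is even, lies in $L^2$, and its derivative satisfies $|\dot k(s)|\le c_0|s|^{-6/5}$. Define the bounded adapted process
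\[
\sigma_s=\exp\Big(\frac12\int_0^sk(r)^2dr\Big)\sin\int_0^sk(s-r)\,dw(r).
\]
Take $dx_1=u\,dw$, $dx_2=\sigma_su\,ds$ and $J=2E[x_1(1)x_2(1)]$. Then $\Up\equiv0$.

Fix $(t,\xi)$ with $t<1$. Put $k_s=k(s-\cdot)|_{(0,t)}$ and
\[
\phi(h)=E\Big[\xi_1e^{\|h\|^2/2}\sin\int_0^th\,dw\Big],\qquad h\in L^2(0,t).
\]
Conditioning on $\F_t$ gives $E[\sigma_s\xi_1]=\phi(k_s)$ for $s\ge t$. Gaussian integration by parts gives $E[\sigma_s\int_t^1u\,dw]=\int_t^sk(s-r)u(r)dr$. Thus
\[
J=2E[\xi_1\xi_2]+2\int_t^1\phi(k_s)u(s)\,ds+\|u\|^2_{H^{-\beta}},
\]
which is strictly convex. We must solve $\mathcal Bu(s)=-\phi(k_s)$ on $(t,1)$ with $u\in\U_t$.

The right side is the restriction of some $F\in H^{2\beta}$. Indeed, $\phi$ has a bounded second derivative on bounded sets. With $v=\nabla\phi(k_t)$, the function $s\mapsto\ip v{k_s}$ is $\mathcal Bv\in H^{2\beta}$. The remainder $\phi(k_s)-\ip v{k_s}$ has derivative bounded by
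\[
c_0\|k_s-k_t\|\,\|\partial_sk_s\|\le c_0(s-t)^{3/10}(s-t)^{-7/10},
\]
so it belongs to $H^1(t,1)$.

The Riesz theorem gives $u\in H^{-\beta}$, supported in $[t,1]$, with $\mathcal Bu=F$ on $(t,1)$. The classical Wiener--Hopf argument \cite{Esk} shows that $u\in L^2$, as follows. Let $\psi\in C_c^\infty(-\infty,1)$. On $(t,\infty)$, the function $\mathcal B(\psi u)$ equals $\tilde F=\psi F+[\mathcal B,\psi]u$. This lies in $H^{2\beta}$ because the commutator has order $-2\beta-1$. The operators $(1+\partial)^{\pm\beta}$ preserve support in $[t,\infty)$, and $(1-\partial)^{\pm\beta}$ preserve support in $(-\infty,t]$. Hence
\[
(1+\partial)^{-\beta}(\psi u)=1_{(t,\infty)}(1-\partial)^\beta\tilde F .
\]
The right side is in $H^\beta$ because $\beta<1/2$, so $\psi u\in L^2$. The other endpoint is symmetric. Thus Problem 1 is uniquely solvable.

Suppose that an admissible solution exists. Identity \eqref{square} does not use the signs of the weights. Since $\Up\equiv0$, it shows that the function $f$ in \eqref{fr} is the sum of its jumps. Start from $(0,0)$ with $u\ne0$. Then $f(t)$ is the squared norm of the projection of $u$ onto the closure of $\U_t$ in $H^{-\beta}$. That closure consists of all elements of $H^{-\beta}$ supported in $[t,1]$, so $f$ is left-continuous. Hence $f(0)=0$, contradicting $f(0)=\|u\|_{H^{-\beta}}^2$. \eop

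\section{Conclusion}

For bounded random coefficients and positive semi-definite weights, deterministic LQ control is solvable at all initial pairs exactly when the integrated Riccati-type equations with jumps have an admissible solution. Unique solvability then forces $\Up>0$ almost everywhere. The existence of a Riccati solution, which was a hypothesis in \cite{LXZ}, is now part of the conclusion.

Admissibility is a condition on the closed-loop relations, and Remark \ref{examples} shows that pointwise positivity of $\Up$ cannot replace it. For indefinite weights, Theorem \ref{indef} shows that a characterization would need a further continuous term in the equations. We do not identify that term here.

\appendix
\section{Proof of Lemma \ref{L2}}

After a measurable orthogonal change of the control variable, we may assume
\[
\Up_t=\operatorname{diag}(\upsilon_1(t),\dots,\upsilon_m(t)),\qquad\upsilon_1\le\dots\le\upsilon_m .
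\]
Let $e_j$ be the coordinate vectors, and take predictable versions of the coefficients. Let $d\Phi=A\Phi\,dt+C\Phi\,dw$ with $\Phi_0=I$. Both $\sup|\Phi|$ and $\sup|\Phi^{-1}|$ have all moments.

Adjoin to $\F_0$ an independent time $\tau$ whose law is $(T+1)^{-1}$ times the sum of Lebesgue measure on $[0,T]$ and the unit mass at $T$. Martingale representation remains valid. Put $\hat Q_s=Q_s$ for $s<T$ and $\hat Q_T=P_T$, and define
\begin{gather*}
G=\sqrt{T+1}\,\hat Q_\tau^{1/2}\Phi_\tau,\qquad H_t=1_{\{t\le\tau\}}\Phi_t^{-1}D_t,\qquad b_t=1_{\{t\le\tau\}}\Phi_t^{-1}(B_t-C_tD_t),\\
Su=\Big((ER)^{1/2}u,\ G\int bu\,dt+G\int Hu\,dw\Big)\in\U\oplus L^2(\Omega;\mathbb R^n).
\end{gather*}
Integrals without limits are over $[0,T]$. Variation of constants gives
\begin{equation}\label{output}
J(t,\xi;u)=\big\|(0,1_{\{t\le\tau\}}G\Phi_t^{-1}\xi)+Su\big\|^2 .
\end{equation}
Hence $N=S^*S$. Taking $u=0$ and $\xi=D_te$ gives $\Up_t=ER_t+E[(GH_t)'GH_t]$. The matrix $G$ anticipates $w$, and we handle this by revealing it one binary digit at a time.

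\medskip
\emph{Step 1: enlarged filtrations.} Choose an integer-valued $\kappa\ge1+|G|+\sup_t|H_t|$ with all moments. For $l\ge0$, with integer parts taken entrywise, put
\[
\Lambda_l=(\kappa,\lfloor2^ln\kappa G\rfloor)\in\mathbb Z^{1+n^2},\qquad G_l=\frac{\lfloor2^ln\kappa G\rfloor}{2^ln\kappa},\qquad\F^l_t=\F_t\vee\sigma(\Lambda_l).
\]
These filtrations increase with $l$. The entries of $(G-G_l)H_t$ are at most $2^{-l}$ in modulus.

Write $\pi_t^z=\mathbb P(\Lambda_l=z|\F_t)$ and $d\pi^z=\bar\pi^zdw$. On $\{\Lambda_l=z\}$ the process $\pi^z$ stays positive, and there we set $\alpha^l=\bar\pi^z/\pi^z$ and $\ell=-\log\pi_0^z$. By Girsanov's theorem for the absolutely continuous measures $\mathbb P(\cdot|\Lambda_l=z)$, the process $w^l=w-\int_0^\cdot\alpha^ldt$ is an $\F^l$-Brownian motion. We claim that
\begin{equation}\label{entropy}
\Big\|\int|\alpha^l|^2dt\Big\|_2\le c_0(l+1).
\end{equation}

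It\^o's formula for $\log\pi^z\le0$ gives
\[
\tfrac12\int_0^t|\alpha^l|^2ds\le\ell-\int_0^t\alpha^ldw^l .
\]
Stop when the integral on the left reaches a given level, and let $y$ be its $L^2(\Omega)$ norm. Then $y/2\le\|\ell\|_2+\sqrt y$. Also,
\[
E\big[e^\ell(1+|\Lambda_l|)^{-n^2-2}\big]\le\sum_z(1+|z|)^{-n^2-2}<\infty .
\]
Hence $\|\ell\|_2\le c_0+c_0\|\log(1+|\Lambda_l|)\|_2\le c_0(l+1)$. Letting the level tend to infinity proves \eqref{entropy}.

Thus $w$ is a semimartingale in each of these filtrations. Integrals of locally bounded predictable processes against $w$ are unchanged on passing to a larger one.

\medskip
\emph{Step 2: a series for $S$.} Let $d_l(t)$ be the result of applying $y\mapsto\operatorname{sgn}(y)(|y|-2^{-l})^+$ to each entry of $G_lH_t$. Put $\delta_0=d_0$ and $\delta_l=d_l-d_{l-1}$. These processes are $\F^l$-predictable, and entrywise
\begin{equation}\label{entries}
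|d_l|\le|GH|,\qquad|d_l-GH|\le2^{1-l},\qquad|\delta_l|\le2|GH|,\qquad|\delta_l|\le6\cdot2^{-l}\ \ (l\ge1).
\end{equation}
Since $G_l$ is $\F_0^l$-measurable, $G_l\int Hu\,dw=\int G_lHu\,dw$. Writing $dw=dw^l+\alpha^ldt$ and using \eqref{entropy}, we get
\[
\Big\|\int(G_lH-d_l)u\,dw\Big\|_2\le c_02^{-l}\sqrt{l+1}\,\|u\|.
\]
With $I_lu=\int\delta_lu\,dw^l$, it follows that, in $L^2(\Omega)$,
\begin{equation}\label{series}
G\int Hu\,dw=\lim_{l\to\infty}\int d_lu\,dw=\sum_lI_lu+\sum_l\int\alpha^l\delta_lu\,dt .
\end{equation}
Here $\|I_l\|\le c_02^{-l}$. By \eqref{entropy}, \eqref{entries} and $|\delta_0|\le\kappa^2$, the HS norms $(E\int|\alpha^l\delta_l|^2dt)^{1/2}$ of the terms in the last series are summable. The map $u\mapsto G\int bu\,dt$ is also HS. Therefore $S-S_1$ is HS, where
\[
S_1u=\Big((ER)^{1/2}u,\ \sum_lI_lu\Big).
\]

\emph{Step 3: the operator $S_1^*S_1$.} For $l\ge1$,
\[
\sum_{i<l}I_iu=\int d_{l-1}u\,dw^l+\int\beta_lu\,dt,\qquad\beta_l=\sum_{i<l}(\alpha^l-\alpha^i)\delta_i .
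\]
The It\^o isometry in $\F^l$ gives
\[
E\Big|\sum_{i\le l}I_iu\Big|^2-E\Big|\sum_{i<l}I_iu\Big|^2=E\int\big(|d_lu|^2-|d_{l-1}u|^2\big)dt+2\int u'(t)E[\beta_l(t)'I_lu]\,dt .
\]
Summing over $l$, which the next estimates justify, yields
\[
S_1^*S_1=\Up+K_1+K_1^*,\qquad(K_1v)(t)=\sum_{l\ge1}E[\beta_l(t)'I_lv].
\]

Since $\Up$ is diagonal, \eqref{entries} gives $E|\delta_l(t)v(t)|^2\le4m\,v'(t)\Up_tv(t)$. The Burkholder--Davis--Gundy inequality then gives, for $l\ge1$,
\[
\|I_lv\|_4^4\le c_0E\Big(\int|\delta_lv|^2dt\Big)^2\le c_04^{-l}\|v\|^2\|\Up^{1/2}v\|^2 .
\]
Put $\gamma_l=\sum_{i<l}|\alpha^l-\alpha^i|$. Then
\[
|\beta_l(t)e_j|\le2|GH_te_j|^{1/2}\kappa\gamma_l(t),\qquad\big\||GH_te_j|^{1/2}\big\|_4\le\upsilon_j(t)^{1/4}.
\]
By \eqref{entropy}, $\int\|\kappa\gamma_l(t)\|_2^2dt\le c_0l^3$. So $\rho(t)=c_0\sum_l2^{-l/2}\|\kappa\gamma_l(t)\|_2$ belongs to $L^2(0,T)$. H\"older's inequality with exponents $4,2,4$ gives, for a.e.\ $t$ and all $v$,
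\[
|(K_1v)_j(t)|\le\rho(t)\Big(\sqrt{\upsilon_j(t)}\,\|v\|\cdot\|\Up^{1/2}v\|\Big)^{1/2}\le\rho(t)\Big\|\Big(\sqrt{\upsilon_j(t)}+\Up^{1/2}\Big)v\Big\| .
\]
By the Riesz theorem, $K_1$ has a kernel with entries
\[
\Big(\sqrt{\upsilon_j(t)}+\sqrt{\upsilon_i(s)}\Big)X_1^{ji}(t,s),\qquad\text{where }\sum_i\int|X_1^{ji}(t,s)|^2ds\le\rho(t)^2 .
\]
That is, $K_1=\Up^{1/2}X_1+X_1\Up^{1/2}$ with $X_1$ HS. With $X=X_1+X_1^*$ we obtain
\begin{equation}\label{gram}
S_1^*S_1+X^2=(\Up^{1/2}+X)^2 .
\end{equation}

\emph{Step 4: proof of (a).} The inequality of Araki and Yamagami \cite[Theorem 1]{AY} states that bounded Hilbert space operators satisfy
\[
\big\|(W_1^*W_1)^{1/2}-(W_2^*W_2)^{1/2}\big\|_{HS}\le\sqrt2\,\|W_1-W_2\|_{HS}.
\]
Apply it to $u\mapsto(Su,0)$ and $u\mapsto(S_1u,Xu)$, identifying their separable target space with $\U$. By \eqref{gram}, $N^{1/2}$ differs from the absolute value of $\Up^{1/2}+X$ by a HS operator. A second application, to $\Up^{1/2}+X$ and $\Up^{1/2}$, proves (a).

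\medskip
\emph{Step 5: proof of (b).} Suppose that $\Theta=\{t:\upsilon_1(t)=0\}$ has positive measure. On $\Theta$ we have $(ER_t)^{1/2}e_1=0$ and $GH_te_1=0$ a.s., so $d_l(t)e_1=0$. By \eqref{series},
\[
S(\varphi e_1)=\int_\Theta\varphi(t)y_t\,dt,\qquad y_t=(0,Gb_te_1),\quad\varphi\in L^2(\Theta).
\]
Take $\varphi=\varepsilon^{-1}1_{\Theta\cap[t,t+\varepsilon]}$. Lebesgue's differentiation theorem shows that $y_t$ lies in the closure of $S\U_t$ for a.e.\ $t\in\Theta$.

Let $\zeta_t=(B_t-C_tD_t)e_1$, and let $h_t=U_t\zeta_t$ be the optimal control of least norm at $(t,\zeta_t)$. It is measurable in $t$, by the resolvent formula for $U_t$. By \eqref{output}, $J(t,\zeta_t;u)=\|y_t+Su\|^2$. The infimum is zero, so $Sh_t=-y_t$ for a.e.\ $t\in\Theta$.

Choose $\Theta_0\subset\Theta$ of positive measure on which $\|h_t\|$ is bounded. The map
\[
\varphi\mapsto\varphi e_1+\int_{\Theta_0}\varphi(t)h_t\,dt
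\]
sends $L^2(\Theta_0)$ into $\ker S=\ker N$. It is an isometry plus a HS operator, so its range is infinite-dimensional. \eop

\section{Proof of Lemma \ref{L3}}

\emph{Step 1: reductions.} Two choices of $v_s$ differ by an element of $\mathcal N_s=\ker N\cap\U_s$. We claim that $K_s\mathcal N_s=0$ for a.e.\ $s$. If $q$ is rational and $h\in\mathcal N_q$, then $K_sh=(Nh)(s)=0$ for a.e.\ $s<q$. By separability, for a.e.\ $s$ the map $K_s$ vanishes on the closure of $\bigcup_{q>s}\mathcal N_q$. A monotone family of closed subspaces of a separable Hilbert space has only countably many jumps. So this closure equals $\mathcal N_s$ for all but countably many $s$, which proves the claim.

Thus $f$, and $r$ up to a null set, do not depend on the choice of $v_t$. We take $v_t$ of least norm. The formula
\[
f(t)=\ip g{v_t}=\max_{v\in\U_t}\big(2\ip gv-\ip{Nv}v\big)
\]
shows that $f$ is nonincreasing and right-continuous, with $f(T)=0$. Let $\mu$ be the measure on $(a,T]$ with $\mu((b,c])=f(b)-f(c)$.

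Fix an integer $\lambda\ge\|v_a\|$ and put $F=\{t\in[a,T]:\|v_t\|\le\lambda\}$. Then $a,T\in F$. If $t\to s$ within $F$, every weak limit point of $v_t$ lies in $\U_s$ and solves $Nv=g$ on $[s,T]$. Hence $F$ is closed, $f$ is continuous on $F$, and
\begin{equation}\label{conv}
g(s)-K_sv_t\to r(s)\quad\text{as }t\to s\text{ in }F,\qquad\text{for a.e. }s\in F .
\end{equation}

\emph{Step 2: orthogonal increments.} Put $\Gamma=N^{1/2}$. By Lemma \ref{L2}(a), $O=\Gamma-\Up^{1/2}$ is HS. For $b<c$ in $F$, put $\eta_b=\Gamma v_b$ and $\eta_{bc}=\eta_b-\eta_c$.

The function $N(v_b-v_c)$ equals $g-Kv_c$ on $[b,c]$ and vanishes on $[c,T]$. Hence $\eta_{bc}\perp\Gamma\U_c$. It follows that increments over disjoint intervals are orthogonal and that $\|\eta_{bc}\|^2=f(b)-f(c)$. For disjoint intervals $(b,c)$, a HS operator $W$ and vectors with $\|h_{bc}\|\le2\lambda$, the Cauchy--Schwarz inequality therefore gives
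\begin{equation}\label{bessel}
\sum|\ip{\eta_{bc}}{Wh_{bc}}|\le2\lambda\sqrt{f(a)}\,\|W\|_{HS}.
\end{equation}

A spectral projection $\chi$ of $\Up$ acts by pointwise multiplication, so it preserves each $\U_t$. Define
\[
\nu_\chi(b,c)=\ip{\eta_{bc}}{\Gamma\chi v_b}=\int_b^c(g-Kv_c)'\chi v_b\,ds .
\]
In particular, $\nu_I(b,c)=f(b)-f(c)$.

Call the components of $[a,T]\setminus F$ \emph{gaps}. Choose increasing finite sets $\Pi_k\subset F$ containing $a$ and $T$, whose union is dense in $F$ and contains all endpoints of gaps. A \emph{cell} is an open interval between consecutive points of $\Pi_k$, and it is \emph{proper} if it is not a gap. Each gap is eventually a cell, and the maximal length of a proper cell tends to zero.

Let $\Sigma_k(\chi)$ be the sum of $\nu_\chi$ over the proper cells. Then
\begin{equation}\label{total}
\Sigma_k(I)\to\mu(F^*),\qquad F^*=(a,T]\setminus\bigcup_{\text{gaps }(b,c)}(b,c].
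\end{equation}
For $\varepsilon>0$ we split the identity into the spectral projections of $\Up$ for $[\varepsilon,\infty)$, $\{0\}$ and $(0,\varepsilon)$.

\medskip
\emph{Step 3: $\chi=1_{[\varepsilon,\infty)}(\Up)$.} On a cell $(b,c)$ we have $\Up v_b=g-Kv_b$. So \eqref{conv} shows that $r$ is measurable on $F$ and that $r(s)\in\operatorname{Ran}\Up_s$ for a.e.\ $s\in F$. The integrand of $\nu_\chi$ equals $(g-Kv_c)'\chi\Up^\dagger(g-Kv_b)$. It is bounded by the integrable function $\varepsilon^{-1}(|g(s)|+\lambda\|K_s\|)^2$. By \eqref{conv} and dominated convergence,
\[
\Sigma_k(\chi)\to\int_Fr'\chi\Up^\dagger r\,ds .
\]

\emph{Step 4: $\chi=1_{\{0\}}(\Up)$.} Here $\Gamma\chi=O\chi$, so $\nu_\chi(b,c)=\ip{\eta_{bc}}{O1_{[b,c]}\chi v_b}$. Replace $O$ by a rank-one operator $\ip h\cdot\,y$. The sum over proper cells is then at most
\[
\lambda\sqrt{f(a)}\,\|y\|\max_{\text{proper cells}}\|1_{[b,c]}h\|
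\]
in modulus, and this tends to zero. Finite-rank operators are dense in the HS norm, so \eqref{bessel} gives $\Sigma_k(\chi)\to0$.

\medskip
\emph{Step 5: $\chi=1_{(0,\varepsilon)}(\Up)$.} As $\varepsilon\downarrow0$, this projection tends to zero strongly. It commutes with $\Up^{1/2}$. Hence
\[
W=\Gamma\chi-\chi\Gamma=O\chi-\chi O
\]
satisfies $\|W\|_{HS}\to0$. Since $\ip{\eta_{bc}}{\Gamma\chi v_c}=0$, we may replace $v_b$ by $v_b\pm v_c$ in the definition of $\nu_\chi$. This gives two identities:
\begin{align*}
\nu_\chi(b,c)&=\|\chi\eta_b\|^2-\|\chi\eta_c\|^2+\ip{\eta_{bc}}{W(v_b+v_c)},\\
\nu_\chi(b,c)&=\|\chi\eta_{bc}\|^2+\ip{\eta_{bc}}{W(v_b-v_c)}.
\end{align*}
Sum the first over all cells, where it telescopes. Subtract the sum of the second over those cells that are gaps. By \eqref{bessel},
\[
\sup_k|\Sigma_k(\chi)|\le\|\chi\eta_a\|^2+\sum_{\text{gaps}}\|\chi\eta_{bc}\|^2+4\lambda\sqrt{f(a)}\,\|W\|_{HS}.
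\]
Since $\sum_{\text{gaps}}\|\eta_{bc}\|^2\le f(a)$, the right side tends to zero as $\varepsilon\downarrow0$.

\medskip
\emph{Step 6: conclusion.} Insert Steps 3--5 into \eqref{total}. Let $k\to\infty$ and then $\varepsilon\downarrow0$. This gives
\[
\mu(F^*)=\int_Fr'\Up^\dagger r\,ds .
\]
Every point of $F^*$ lies in $F$ and is a limit from the left of points of $F$. As $f$ is continuous on $F$, no such point is an atom of $\mu$. The set $F\setminus F^*$ is countable. So $\mu(F^*)$ is the mass that the nonatomic part of $\mu$ gives to $F$.

Finally, $F$ increases to $[a,T]$ as $\lambda\to\infty$. The nonatomic part of $\mu$ therefore has total mass $\int_a^Tr'\Up^\dagger r\,ds$, which is \eqref{decomp}. \eop

\begin{thebibliography}{99}
\bibitem{Won} W. M. Wonham, On a matrix Riccati equation of stochastic control, \emph{SIAM J. Control} 6 (1968), 681--697.
\bibitem{Bis} J.-M. Bismut, Linear quadratic optimal stochastic control with random coefficients, \emph{SIAM J. Control Optim.} 14 (1976), 419--444.
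\bibitem{Tang} S. Tang, General linear quadratic optimal stochastic control problems with random coefficients: linear stochastic Hamilton systems and backward stochastic Riccati equations, \emph{SIAM J. Control Optim.} 42 (2003), 53--75.
\bibitem{SXY} J. Sun, J. Xiong and J. Yong, Indefinite stochastic linear-quadratic optimal control problems with random coefficients: closed-loop representation of open-loop optimal controls, arXiv:1809.00261.
\bibitem{AMZ} M. Ait Rami, J. B. Moore and X. Y. Zhou, Indefinite stochastic linear quadratic control and generalized differential Riccati equation, \emph{SIAM J. Control Optim.} 40 (2001), 1296--1311.
\bibitem{SLY} J. Sun, X. Li and J. Yong, Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems, \emph{SIAM J. Control Optim.} 54 (2016), 2274--2308.
\bibitem{WSY} H. Wang, J. Sun and J. Yong, Weak closed-loop solvability of stochastic linear-quadratic optimal control problems, arXiv:1806.05215.
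\bibitem{SW} J. Sun and H. Wang, Mean-field stochastic linear-quadratic optimal control problems: weak closed-loop solvability, arXiv:1907.01740.
\bibitem{ZX} H. Zhang and J. Xu, The difference and unity of irregular LQ control and standard LQ control and its solution, \emph{ESAIM Control Optim. Calc. Var.} 27 (2021), S31.
\bibitem{ZYM} F. Zhang, Z. Yang and Q. Meng, Degenerate stochastic linear--quadratic control and backward stochastic Riccati equations with compensating measures, arXiv:2612.01354.
\bibitem{HT} Y. Hu and S. Tang, Mixed deterministic and random optimal control of linear stochastic systems with quadratic costs, arXiv:1708.06547.
\bibitem{LXZ} H. Li, J. Xu and H. Zhang, Deterministic optimal control of It\^o stochastic systems with random coefficients, arXiv:1903.00808.
\bibitem{WYY} Q. Wei, J. Yong and Z. Yu, Linear quadratic stochastic optimal control problems with operator coefficients: open-loop solutions, arXiv:1701.02833.
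\bibitem{XX} J. Xiong and W. Xu, Mean-field stochastic linear quadratic control problem with random coefficients, arXiv:2406.04621.
\bibitem{WY} Q. Wei and J. Yong, Mean-field stochastic linear-quadratic control problems with random coefficients: an operator-theoretic Lyapunov--Riccati framework, arXiv:2612.20399.
\bibitem{GK} I. C. Gohberg and M. G. Krein, \emph{Theory and Applications of Volterra Operators in Hilbert Space}, Amer. Math. Soc., 1970.
\bibitem{Yor} M. Yor, Entropie d'une partition, et grossissement initial d'une filtration, in \emph{Grossissements de filtrations: exemples et applications}, Lecture Notes in Math. 1118, Springer, 1985.
\bibitem{AY} H. Araki and S. Yamagami, An inequality for Hilbert--Schmidt norm, \emph{Comm. Math. Phys.} 81 (1981), 89--96.
\bibitem{YZ} J. Yong and X. Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer, 1999.
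\bibitem{GN} G. Gripenberg and I. Norros, On the prediction of fractional Brownian motion, \emph{J. Appl. Probab.} 33 (1996), 400--410.
\bibitem{Esk} G. I. Eskin, \emph{Boundary Value Problems for Elliptic Pseudodifferential Equations}, Amer. Math. Soc., 1981.
\end{thebibliography}

\end{document}
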